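# A short proof of the half integrality and 2-approximation theorem for 2var integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded integer programs with constraints $ax+by\le c+dz$, where $a,b,c,d$ are integers and each variable $z$ belongs to a single constraint. A theorem of Hochbaum shows that, for $|d|\le 1$, one network flow computation solves the monotone programs exactly and gives a half integral superoptimal solution for the others. When costs and variables are nonnegative, it also bounds the cost of any feasible rounding. We give a short proof of the whole theorem, including its running times, which in general depend on the ranges of $x$ and $y$.

The proof eliminates the variables $z$ and applies one telescoping identity. The terms of this identity are the arcs of the minimum cut network, and they are also the clauses of a 2SAT formula that finds the rounding.

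## 1 Introduction

Hochbaum [Hoc98] showed that half integrality can be recognized from the form of an integer program. It suffices that each constraint contain two shared variables and, possibly, a third variable of its own with a unit coefficient. Vertex cover, minimum satisfiability and feasible cut all have such formulations. The purpose of this paper is to prove her main theorem by a shorter route.

The difficulty lies in the third variable. The proof in [Hoc98] replaces the constraints by a totally unimodular system on binary variables. There is one construction for constraints without $z$, and another for binary $z$, which splits $z$ into copies and divides its cost among them. General $z$, and the feasibility of the solution read from a cut, are deferred to a longer manuscript. The rounding result is taken from [HMNT93].

We instead minimize over $z$ first. What remains is a weighted sum of terms $\max\{A-B,0\}$, where $A$ and $B$ each depend on one variable. Such a term is the length of the interval $(B,A]$. Cutting this interval at all the values that $A$ and $B$ can take expresses its length as the capacity of a cut. This one step covers all three kinds of constraint. It needs no encoding of $z$, no allocation of costs, no updating of bounds and no total unimodularity. It also gives the reduction to 2SAT, for all signs of the coefficients at once.

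**Earlier work and the sources of the argument.** Our contribution is the simplified proof. The following results and ideas are due to others.

- **Two variables per inequality.** Hochbaum and Naor [HN94] solved the monotone case using chains of binary variables. Hochbaum, Megiddo, Naor and Tamir [HMNT93] treated the general case by doubling the variables, reducing feasibility to 2SAT, and rounding toward a feasible solution. A later exposition is in [Hoc10, Section 5]. We keep the chains, the doubling and the rounding rule.
- **Three variables per inequality.** The journal paper [Hoc02] already has a network with $O(nU)$ nodes and $O(mU)$ arcs, in the notation below, and it also treats nonlinear objectives; see also [Hoc21]. We therefore claim no novelty where our bounds are sharper than those of [Hoc98]. These two later papers are cited for their stated results, and we have not compared their proofs with ours line by line.
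- **Level sets.** Our identity is a discrete form of the layer cake formula. For unit coefficients, Zach and Häne [ZH13, Section 4], extending a construction of Ishikawa, represent $\max\{x-y-c,0\}$ by a cut in this way and use infinite weights for bounds. We handle arbitrary coefficients by taking the levels of $ax-c$ and $by$ on a common scale.
- **Medians.** It is known that inequalities in two variables are preserved by coordinatewise medians; see [KS19, Proposition 3.2]. The rounding rule of [HMNT93] is a median, and we verify it by the usual majority argument.

The only results used without proof are the standard algorithms for minimum cut, minimum cost circulation and 2SAT.

### 1.1 The Structure of the Problem

The problem is

$$
\text{(IP2)}\qquad
\begin{array}{ll}
\text{Min} & \sum_j w_jx_j+\sum_i e_iz_i\\[2pt]
\text{subject to} & a_ix_{j_i}+b_ix_{k_i}\le c_i+d_iz_i\qquad i=1,\dots,m\\
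& \ell_j\le x_j\le u_j\qquad j=1,\dots,n\\
& \alpha_i\le z_i\le\beta_i\\
& \mathbf x,\mathbf z\ \text{ integer.}
\end{array}
$$

The constraint data, including the bounds, are integers. The costs are arbitrary rationals. There are $m_1$ constraints with $d_i=0$, which have no variable $z_i$, and $m_2=m-m_1$ others. Let

$$U=\max_j(u_j-\ell_j+1),\qquad N=\sum_j(u_j-\ell_j),\qquad D=\max_i|d_i|.$$

We remove $x$-variables that are fixed or occur in no constraint. Then $U\ge2$, $n\le N$ and $n\le 2m$.

Finite bounds on $z_i$ are no restriction. Let $M$ be an integer that exceeds $|a_ix_{j_i}+b_ix_{k_i}-c_i|$ over the range of $\mathbf x$, and exceeds the absolute value of any given bound on $z_i$. The truth of constraint $i$ is the same for all $z_i\ge M$, and the same for all $z_i\le -M$. Unless the problem is unbounded, $\pm M$ can thus replace a missing bound without changing the optimum.

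**Definition 1.** *An IP2 is* **monotone** *if $a_ib_i\le0$ for all $i$. It is* **binarized** *if all $a_i,b_i,d_i$ lie in $\{-1,0,1\}$.*

A fractional solution satisfies all the requirements except integrality. It is *superoptimal* if it costs no more than any feasible integer solution. Ours will be given as the midpoint $(\hat{\mathbf x},\hat{\mathbf z})$ of two vectors $(\mathbf x',\mathbf z')$ and $(\mathbf x'',\mathbf z'')$ that satisfy the bounds.

**Definition 2.** *A* **rounding** *of this solution is an integer vector in which each coordinate $v$ satisfies*
$$\lfloor\min\{v',v''\}\rfloor\le v\le\lceil\max\{v',v''\}\rceil .$$
*It is* **adjacent** *if each coordinate $v$ is $\lfloor\hat v\rfloor$ or $\lceil\hat v\rceil$.*

The integrality of the data and the meaning of rounding are left implicit in [Hoc98]. Definition 2 includes both ordinary rounding and the rule of [HMNT93]. At the end of Section 3 we show that, unless P = NP, the theorem fails for fractional data, and fails if only adjacent roundings are allowed.

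### 1.2 The Main Theorem

Let $T(n,m)$ and $T_1(n,m)$ be the times for minimum cut and for minimum cost circulation, with optimal potentials, on $O(n)$ nodes and $O(m)$ arcs. We may take $T(n,m)=O(mn\log(2+n^2/m))$ [GT88] and $T_1(n,m)=O(m\log n\,(m+n\log n))$ [Orl93]. Constant factors are ignored throughout.

**Theorem 3.** *Let an IP2 with integer constraint data be given. In parts 1 and 2 the algorithm either returns the stated solution or correctly reports that the IP2 is infeasible.*

1. *If the IP2 is monotone and $D\le1$, an optimal integer solution is found in time*
   - $T(n,m)$, *if $U=2$;*
   - $T_1(n,m)$, *if it is binarized;*
   - $T(N,mU)$, *in general.*
2. *For any IP2, a superoptimal fractional solution with all $2\hat x_j$ and $2d_i\hat z_i$ integer, hence half integral if $D\le1$, is found in time*
   - $T(2n,2m)$, *if $U=2$;*
   - $T_1(2n,2m)$, *if it is binarized;*
   - $T(2N,2mU)$, *in general.*
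3. *Suppose that all costs $w_j,e_i$ and all lower bounds $\ell_j,\alpha_i$ are nonnegative. The solution of part 2 has the following properties.*
   - (a) *Every feasible rounding is $2$-approximate if $D\le1$, and $2D$-approximate if $D\ge 1$.*
   - (b) *A feasible rounding, if one exists, is found in additional time $O(mU)$. A feasible adjacent rounding, if one exists, is found in additional time $O(m)$.*
   - (c) *If $D=0$ and the IP2 is feasible, a feasible rounding exists.*

This contains Theorem 3 of [Hoc98], whose model has nonnegative variables. The general time bound there is $T(2N,\,2m_1(U-1)+2m_2U^2)$, and its second argument is at least $mU$. The bound there for approximating binarized problems is $T_1(2N,\,2m_1U+2m_2(U+1)^2)$, which dominates $T_1(2n,2m)+O(mU)$. Half integers are multiples of $\frac1{2U}$, as required there for $\hat{\mathbf z}$. The factor $2D$, stated there for $U=2$, implies the factor $2DU$ stated for general $U$.

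## 2 The Algorithm

Figure 1 lists the steps. Section 2.1 reduces part 2 of the theorem to part 1, Sections 2.2 and 2.3 prove part 1, and Section 3 proves part 3.

> 1. **Monotonize** by taking two copies of each variable.
> 2. **Eliminate** the $z$-variables, obtaining the function (3).
> 3. **Minimize** (3), by a minimum cut read from identity (5) or, for a binarized problem, by a circulation.
> 4. **Average** the two copies.
> 5. **Round**, if possible, by solving a 2SAT formula read from (5).

**Fig. 1.** The algorithm. A monotone problem with $D\le 1$ needs only steps 2 and 3.

### 2.1 Monotonizing

*Proof of part 2, given part 1.* Take two integer copies $\mathbf x',\mathbf x''$ of $\mathbf x$, with the same bounds. For each $z_i$ take integer variables $s_i',s_i''$ that lie between $d_i\alpha_i$ and $d_i\beta_i$, and write $z_i'=s_i'/d_i$ and $z_i''=s_i''/d_i$. If $d_i=0$, put $s_i'=s_i''=0$. Replace each constraint $ax_j+bx_k\le c+dz$ by

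$$ax_j'+bx_k'\le c+s',\qquad ax_j''+bx_k''\le c+s''\qquad\text{if }ab\le0,\tag{1}$$

$$ax_j'+bx_k''\le c+s',\qquad ax_j''+bx_k'\le c+s''\qquad\text{if }ab>0.\tag{2}$$

Minimize the cost of the midpoint $(\hat{\mathbf x},\hat{\mathbf z})=\frac12(\mathbf x'+\mathbf x'',\,\mathbf z'+\mathbf z'')$.

In the variables $\mathbf x',-\mathbf x'',\mathbf s',\mathbf s''$ this is a monotone IP2 with $D\le1$. It has the same $U$, while $n$, $m$ and $N$ are doubled, and it is binarized if the original is. So part 1 solves it in the stated times.

Averaging the two inequalities in (1) or (2) shows that the midpoint is a fractional solution. Two equal copies of any feasible integer solution satisfy (1) and (2) at the same cost. Hence the new problem is feasible whenever the original is, and its optimal midpoint is superoptimal. Finally, $2\hat x_j=x_j'+x_j''$ and $2d_i\hat z_i=s_i'+s_i''$ are integers. □

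### 2.2 Binarizing

Write $t_+=\max\{t,0\}$, with the convention $\infty\cdot0=0$. Let $[P]$ be $1$ if $P$ holds and $0$ otherwise.

**Eliminating $z$.** Consider a monotone IP2 with $D\le1$. If $d_i=-1$, replace $z_i$ by $-z_i$. If now $e_i<0$, the value $z_i=\beta_i$ is both the cheapest and the least restrictive, so fix it and absorb it into $c_i$. For a constraint without $z_i$, put $\alpha_i=\beta_i=e_i=0$.

Let $t_i=a_ix_{j_i}+b_ix_{k_i}-c_i$, an integer. For a given $\mathbf x$, constraint $i$ can be met exactly when $t_i\le\beta_i$, and then a cheapest choice is $z_i=\alpha_i+(t_i-\alpha_i)_+$. Up to an additive constant, the problem is therefore to minimize over $\mathbb Z^n$ the function

$$
\begin{aligned}
H(\mathbf x)={}&\sum_i\big(e_i\,(t_i-\alpha_i)_++\infty\,(t_i-\beta_i)_+\big)\\
&+\sum_j\big((w_j)_+(x_j-\ell_j)_++(-w_j)_+(u_j-x_j)_+\big)\\
&+\sum_j\big(\infty\,(\ell_j-x_j)_++\infty\,(x_j-u_j)_+\big).
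\end{aligned}\tag{3}
$$

The value $\infty$ signifies infeasibility. By monotonicity, $H$ is a sum of $O(m)$ terms of the single form

$$\gamma\,(ax_j-c-bx_k)_+,\qquad \gamma\in[0,\infty],\quad a,b\ge0,\quad c\in\mathbb Z .$$

**Expanding a term.** For $\ell_j<p\le u_j$ let $x_j^{(p)}=[x_j\ge p]$. This identifies the integer vectors $\mathbf x$ within the bounds with the assignments to $N$ binary variables that satisfy

$$x_j^{(p+1)}\le x_j^{(p)}\qquad(\ell_j<p<u_j).\tag{4}$$

**Lemma 4.** *Let $A=ax_j-c$ and $B=bx_k$, with $a,b$ of any signs. Let $r_1<\dots<r_g$, where $g\le2U$, be all the values taken by $A$ or $B$ at integer points within the bounds. At each such point,*

$$(A-B)_+=\sum_{h=2}^{g}(r_h-r_{h-1})\,\big([A\ge r_h]-[B\ge r_h]\big)_+ .\tag{5}$$

*Each bracket is a constant, one of the binary variables, or the complement of one. Complements are not needed if $a,b\ge0$. The expansion is computed in time $O(U)$.*

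*Proof.* Term $h$ equals $r_h-r_{h-1}$ if $B<r_h\le A$, and is zero otherwise. Both $A$ and $B$ are on the list, so the sum telescopes to $A-B$ if $A>B$, and vanishes otherwise.

A bracket that is not constant tests a lower bound on one variable if its coefficient is positive, and an upper bound if it is negative. Merging the two arithmetic progressions of values produces the list and identifies the brackets. □

### 2.3 The Network

*Proof of part 1, general case and $U=2$.* Expand each term of $H$ by (5), and enforce (4) by adding the terms $\infty\,(x_j^{(p+1)}-x_j^{(p)})_+$. The result is a sum of $O(mU)$ terms $\gamma\,(y-y')_+$, where $\gamma\ge0$ and each of $y,y'$ is a binary variable, $0$ or $1$.

Take a node for each binary variable, a source for the constant $1$ and a sink for the constant $0$. For each term take an arc $(y,y')$ of capacity $\gamma$. Identify an assignment with the cut whose source set consists of the nodes of value $1$. The arc $(y,y')$ leaves this set exactly when $(y-y')_+=1$, so the sum is the capacity of the cut.

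A minimum cut therefore minimizes $H$, in time $T(N,mU)$. Its capacity is infinite exactly when the IP2 is infeasible. If $U=2$ then $N=n$, and the time is $T(n,m)$. □

For binarized problems we use minimum cost circulation in its usual primal-dual form ([Orl93]; see [AMO93, Chapter 9] for the optimality conditions). Let each arc $h=(j,k)$ have an integer cost $c_h$ and a capacity $\gamma_h\in[0,\infty]$. In time $T_1$ one finds either a negative cost directed cycle of infinite capacity arcs, or a circulation $0\le f\le\gamma$ and integer potentials $\pi$ such that

$$\pi_j-\pi_k>c_h\ \Rightarrow\ f_h=\gamma_h,\qquad \pi_j-\pi_k<c_h\ \Rightarrow\ f_h=0.\tag{6}$$

*Proof of part 1, binarized case.* Let $x_0=0$ stand for a missing variable. Each term of $H$ then reads $\gamma_h(x_j-x_k-c_h)_+$. Make it an arc $h=(j,k)$, of cost $c_h$ and capacity $\gamma_h$, on the nodes $0,\dots,n$.

A negative cycle of infinite capacity arcs proves infeasibility, because its constraints $x_j-x_k\le c_h$ sum to a contradiction. Otherwise, for every $\mathbf x$,

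$$H(\mathbf x)\ \ge\ \sum_{h=(j,k)}f_h\,(x_j-x_k-c_h)\ =\ -\sum_hf_hc_h .$$

The inequality holds termwise since $0\le f\le\gamma$, and the equality is flow conservation. By (6), every term is tight at the integer point $x_j=\pi_j-\pi_0$. This point minimizes $H$ and is found in time $T_1(n,m)$. □

## 3 Feasible Roundings

*Proof of part 3.* (a) All copies are nonnegative. Since $|d_i|z_i'$ is an integer no smaller than $z_i'$, we have $\lceil z_i'\rceil\le|d_i|z_i'$, and likewise for $z_i''$. Every rounding thus satisfies

$$x_j\le x_j'+x_j''=2\hat x_j,\qquad z_i\le\lceil z_i'\rceil+\lceil z_i''\rceil\le2D\hat z_i .$$

The costs are nonnegative and $(\hat{\mathbf x},\hat{\mathbf z})$ is superoptimal, so a feasible rounding costs at most $2\max\{1,D\}$ times the optimum.

(b) Either kind of rounding confines each variable to an interval. Take these intervals as the new bounds, and fix each $z_i$ at the end that maximizes $d_iz_i$. This does not affect whether a feasible rounding exists.

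Each constraint now has the form $(A-B)_+=0$. By Lemma 4 it is equivalent to the implications $[A\ge r_h]\Rightarrow[B\ge r_h]$. Together with (4), these form a 2SAT formula of size $O(mU)$. A satisfying assignment is found, or shown not to exist, in linear time [APT79]. For adjacent roundings each interval has at most two values, and the size is $O(m)$.

(c) Let $\mathbf y$ be a feasible integer solution, and let $x_j^*$ be the median of $x_j',x_j'',y_j$. It lies between $x_j'$ and $x_j''$, so $\mathbf x^*$ is a rounding.

Fix a constraint $ax_j+bx_k\le c$. We have three valid inequalities: the one for $\mathbf y$ and the two in (1) or (2). Their first terms are $ax_j',ax_j'',ay_j$, with median $ax_j^*$. Their second terms are $bx_k',bx_k'',by_k$ in some order, with median $bx_k^*$. At least two of the three have first term $\ge ax_j^*$, and at least two have second term $\ge bx_k^*$. Some inequality has both, and so $ax_j^*+bx_k^*\le c$. □

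This completes the proof of Theorem 3. Two examples justify the conventions of Section 1.1.

**Integer data.** On binary variables, the monotone constraint $\frac12x_j-\frac12x_k\le-\frac12+z_{jk}$ allows $z_{jk}=0$ exactly when $(x_j,x_k)=(0,1)$. Minimizing $\sum z_{jk}$ over the arcs of a directed graph is then the maximum directed cut problem. Part 1 for fractional data would thus imply P = NP.

**Nonadjacent roundings.** Add to the vertex cover formulation variables $y_v\in\{0,1,2\}$ with $y_v=2x_v$, each equation written as two inequalities. In a half integral solution every $y_v$ is an integer. A feasible adjacent rounding therefore keeps $y_v$, and hence $x_v$, unchanged. A superoptimal half integral solution with such a rounding is already an optimal cover. Part 3(c) for adjacent roundings would thus imply P = NP, whichever polynomial algorithm supplied the solution.

## 4 Conclusions

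Once $z$ is eliminated, the costs, bounds and constraints of a monotone IP2 with integer data and $D\le1$ all have the form $\gamma(A-B)_+$. Identity (5) turns such terms into a cut function. Applied with arbitrary signs, it turns the search for a rounding into 2SAT. The remaining ingredients are an average of two copies, a median of three values and, for the bounds independent of $U$, circulation duality.

## References

[AMO93] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall (1993)

[APT79] B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* **8** (1979) 121–123

[GT88] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum flow problem. *J. of ACM* **35** (1988) 921–940

[HMNT93] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* **62** (1993) 69–83

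[HN94] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing* **23** (1994) 1179–1192

[Hoc98] D. S. Hochbaum. Instant recognition of half integrality and 2-approximations. *Proc. APPROX'98*, LNCS 1444, Springer (1998) 99–110

[Hoc02] D. S. Hochbaum. Solving integer programs over monotone inequalities in three variables: A framework for half integrality and good approximations. *European Journal of Operational Research* **140** (2002) 291–321

[Hoc10] D. S. Hochbaum. Complexity and approximations for submodular minimization problems on two variables per inequality constraints. arXiv:1010.1945

[Hoc21] D. S. Hochbaum. Applications and efficient algorithms for integer programming problems on monotone constraints. *Networks* **77** (2021), doi:10.1002/net.21983

[KS19] K. Kimura and A. Suzuki. Trichotomy for the reconfiguration problem of integer linear systems. arXiv:1911.02786 (2019)

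[Orl93] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research* **41** (1993) 338–350

[ZH13] C. Zach and C. Häne. Compact relaxations for MAP inference in pairwise MRFs with piecewise linear priors. arXiv:1308.3101 (2013)
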